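# Tsirelson's bound and Jordan structure from asymmetric distinguishability in finite-dimensional unrestricted probabilistic theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum theory, the rate at which bits of asymmetric distinguishability can be distilled from a pair of states equals the rate needed to prepare that pair [X. Wang and M. M. Wilde, arXiv:1905.11629]. This paper asks how much of quantum theory can be recovered from laws of this kind. We work with finite-dimensional probabilistic theories in which all effects are allowed, and we assume no symmetry, no spectral theorem, and no particular tensor product. First, if a theory closed under composition violates Tsirelson's bound for the CHSH inequality by any amount, then it contains pairs of states whose distillable distinguishability is an arbitrarily small fraction of their cost. Reversibility therefore implies Tsirelson's bound. Second, a system is a Euclidean Jordan algebra if and only if, for some rule for composing its copies, forgetting one classical bit per copy lowers the cost by at most a constant. Imposed on every system of a locally tomographic theory closed under composition, this condition singles out complex quantum systems with superselection rules, and it forces both rates to equal the quantum relative entropy.

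## I. Introduction

Any physical theory that predicts probabilities also predicts how well two preparations can be told apart. Given many copies of a system prepared in one of two states, $\rho$ or $\sigma$, one can measure them and store the evidence in classical form. One can also go backwards, using classical evidence to prepare the copies. These are the distillation and dilution tasks of the resource theory of asymmetric distinguishability, initiated by Matsumoto [2] and developed by Wang and Wilde [1] (see also [3]).

The central fact of that resource theory is reversibility: both tasks have the same optimal rate, the relative entropy $D(\rho\Vert\sigma)$. When $\sigma$ is a thermal state, this is a form of the second law, equating the work that can be extracted from $\rho$ with the work needed to form it.

A second fact concerns classical records. Suppose that a fair coin decides whether each copy is prepared in $\rho_0$ or $\rho_1$, and that the outcome is then forgotten. At most one bit of distinguishability is lost per copy, however large the relative entropies are. This is the counterpart of the thermodynamic price of $kT\ln 2$ for one bit of information.

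Neither statement mentions Hilbert space, although the usual proofs rely on spectral decompositions and operator inequalities. Both statements make sense in general probabilistic theories [4], where the states may form any convex body. We can therefore ask whether they are generic features of statistics or whether they constrain the underlying physics. We show that each of them is a strong constraint.

## II. Main results

Throughout, systems are finite dimensional and every mathematically valid effect is allowed. Our findings are as follows.

1. In a theory closed under composition, any violation of Tsirelson's CHSH bound [5] produces pairs of states with arbitrarily large cost, of which an arbitrarily small fraction can be distilled (Theorem 1). If all systems of such a theory are reversible, then the theory obeys Tsirelson's bound, and its centrally symmetric state spaces are ellipsoids (Corollary 1).

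2. A system is a Euclidean Jordan algebra if and only if its copies can be composed so that the cycle "dilute, forget one bit, distill" has bounded loss. For every other system and every composition rule, forgetting one bit can destroy a fixed fraction of an arbitrarily large cost (Theorem 2).

3. A locally tomographic theory closed under composition avoids this effect in all of its systems if and only if they are complex quantum systems, possibly with superselection rules. Exact reversibility then follows (Theorem 3).

Section III states these results precisely, and the appendices contain the proofs.

The closest earlier work is that of Sonoda, Arai, and Hayashi [6], who proved Stein's lemma for Euclidean Jordan algebras and proposed this structure as the reason that asymptotic rates are entropic. They assume the algebra, whereas we derive it. Harremoës [7] showed that a state space of rank two with a strict monotone Bregman divergence is a ball. Postselected hypothesis testing in general probabilistic theories was treated in [8].

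Jordan structure has been derived from spectrality and strong symmetry [9, 10], and from homogeneity and transitivity on pure states [11]. Thermodynamics under such postulates was studied in [12], and recent reconstructions from other principles include [13, 14]. Tsirelson's bound has been derived from information causality [15], and uncertainty relations have been linked to the second law in [16].

## III. Asymmetric distinguishability in general probabilistic theories

### A. Systems and composites

A *system* is a triple $A=(V,C,u)$. Here $V$ is a finite-dimensional real vector space, $C$ is a closed pointed convex cone with nonempty interior, and $u\in V^*$ is strictly positive on $C\setminus\{0\}$. We order $V$ by $C$ and $V^*$ by the dual cone $C^*$.

The *states* form the set $\Omega=\{\rho\in C:u(\rho)=1\}$. A state is *faithful* if it lies in the interior of $C$. An *effect* is any $e\in V^*$ with $0\le e\le u$, and a *measurement* is any finite family of effects with sum $u$. The trace norm generalizes to

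$$\|x\|=\max_{-u\le a\le u}a(x)=\min\{u(x_++x_-):x=x_+-x_-,\ x_\pm\ge0\}. \tag{1}$$

For states, $\tilde\rho\approx_\varepsilon\rho$ means $\frac12\|\tilde\rho-\rho\|\le\varepsilon$.

A *composite* of $A_1,\dots,A_n$ is a system together with multilinear products $x_1\otimes\cdots\otimes x_n$ of vectors and $a_1\otimes\cdots\otimes a_n$ of functionals. We require that products of positive elements be positive, that $u_1\otimes\cdots\otimes u_n=u$, and that

$$(a_1\otimes\cdots\otimes a_n)(x_1\otimes\cdots\otimes x_n)=a_1(x_1)\cdots a_n(x_n).$$

Expanding products shows that $-g_i\le f_i\le g_i$ for all $i$ implies $-\bigotimes_i g_i\le\bigotimes_i f_i\le\bigotimes_i g_i$. The two expressions in (1) then give

$$\|x_1\otimes\cdots\otimes x_n\|=\|x_1\|\cdots\|x_n\|. \tag{2}$$

A *composition rule* for $A$ is a choice of a composite of $n$ copies of $A$, for each $n$. A *theory* is a class of systems that contains a designated composite $AB$ for any two of its members. Larger composites are formed from left to right, so every system of a theory has a composition rule. A theory is *locally tomographic* if product states span every $V_{AB}$, that is, if $V_{AB}=V_A\otimes V_B$. Only Theorem 3 assumes this property.

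### B. Distillation and dilution

A *box* is a pair of states $(\rho,\sigma)$. We always take $\sigma$ faithful, so that all rates are finite. Logarithms are to base two.

Following [1], $\log M$ *bits of asymmetric distinguishability* are the classical box formed by the distributions $(1,0)$ and $(1/M,1-1/M)$. A transformation may err by $\varepsilon$ on the first state of a box and must be exact on the second.

A channel into a classical bit is specified by an effect, and a channel out of one is specified by two states. The one-shot distillable distinguishability and distinguishability cost therefore have the same form as in [1]:

$$D_d^\varepsilon(\rho,\sigma)=-\log\min\{e(\sigma):0\le e\le u,\ e(\rho)\ge1-\varepsilon\},$$

$$D_c^\varepsilon(\rho,\sigma)=\log\min\{M:\tilde\rho\le M\sigma\text{ for some state }\tilde\rho\approx_\varepsilon\rho\}.$$

Given a composition rule, the asymptotic rates are

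$$D_d(\rho,\sigma)=\lim_{\varepsilon\to0}\liminf_{n\to\infty}\tfrac1nD_d^\varepsilon(\rho^{\otimes n},\sigma^{\otimes n}),\qquad D_c(\rho,\sigma)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1nD_c^\varepsilon(\rho^{\otimes n},\sigma^{\otimes n}).$$

Feasible $e$ and $\tilde\rho$ satisfy $1-2\varepsilon\le e(\tilde\rho)\le Me(\sigma)$, and hence $D_d\le D_c$. A theory is *reversible* if $D_d=D_c$ for every box of every one of its systems.

### C. Reversibility and Tsirelson's bound

**Theorem 1.** *Suppose that a system of a theory has a state $\sigma$ and vectors $x,y$ such that $\sigma\pm x\pm y\ge0$ for all four choices of signs, and*

$$\|x\|^2+\|y\|^2>1. \tag{3}$$

*Then, for every $\eta>0$, some system of the theory has a box with*

$$D_c\ge1/\eta\qquad\text{and}\qquad D_d\le\eta D_c. \tag{4}$$

The proof passes through the following notion. Any four states labelled by $\alpha,\beta=\pm1$ can be written as

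$$\rho_{\alpha\beta}=\sigma+\alpha x+\beta y+\alpha\beta z. \tag{5}$$

We call them a *$\delta$-square* if $\|x\|\ge1-\delta$, $\|y\|\ge1-\delta$, and $\|z\|\le\delta$. Either bit of a $\delta$-square can be read almost perfectly, while their parity is almost perfectly hidden.

Appendix B shows that a sufficiently good square yields (4). Appendix C shows that (3) yields $\delta$-squares for every $\delta>0$. Together they prove Theorem 1.

**Corollary 1.** *The following hold in every reversible theory.*

*(a) Let $\Psi$ be a state of $AB$, let $a_0,a_1\in[-u_A,u_A]$ and $b_0,b_1\in[-u_B,u_B]$, and put $E_{ij}=(a_i\otimes b_j)(\Psi)$. Then Uffink's inequality [17] holds,*

$$(E_{00}+E_{01})^2+(E_{10}-E_{11})^2\le4,$$

*and hence so does Tsirelson's bound $E_{00}+E_{01}+E_{10}-E_{11}\le2\sqrt2$.*

*(b) Every centrally symmetric state space is an ellipsoid.*

**Proof.** (a) Define $\Psi_b\in V_A$ by $a(\Psi_b)=(a\otimes b)(\Psi)$. This vector is positive whenever $b\ge0$. Apply Theorem 1 to $\sigma=\Psi_{u_B}$, $x=\frac12\Psi_{b_0+b_1}$, and $y=\frac12\Psi_{b_0-b_1}$. The two brackets equal $2a_0(x)$ and $2a_1(y)$.

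(b) If $\sigma$ is the center, then $\Omega-\sigma$ is the unit ball of the norm (1) on $\ker u$. Theorem 1 gives $\|v+w\|^2+\|v-w\|^2\le4$ for unit vectors $v,w$.

We finish with the argument of Day and Schoenberg [18]. In any plane, the smallest ellipse containing the unit ball touches it in two independent directions. The inequality forces the bisectors of any two contact directions to be contact directions. Hence the norm is Euclidean on every plane, and so it is Euclidean. ∎

### D. Locking and Jordan structure

For states $\rho_0,\rho_1$ and a faithful state $\sigma$, put

$$\bar\rho=\tfrac12(\rho_0+\rho_1),\qquad K=\tfrac12D_c(\rho_0,\sigma)+\tfrac12D_c(\rho_1,\sigma).$$

Thus $K$ is the average cost of a box chosen by a fair coin, and $(\bar\rho,\sigma)$ is the box that remains when the coin is forgotten. Borrowing a term from entanglement theory [19], we call the cost *non-lockable* if for every $\eta>0$ there is a constant $c$ such that

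$$D_c(\bar\rho,\sigma)\ge(1-\eta)K-c\qquad\text{for all }\rho_0,\rho_1,\sigma. \tag{6}$$

This is a weak requirement. The constant may depend on the system, and the forgotten bit may be worth any amount that is sublinear in $K$.

A system is *Jordan* if $V^*$ is a Euclidean Jordan algebra with unit $u$ and cone of squares $C^*$. By [20], these systems are the direct sums of real, complex, and quaternionic quantum systems, systems whose states form a Euclidean ball, and three-level octonionic systems.

**Theorem 2.** *For a system $A$, the following are equivalent.*

*(i) $A$ is Jordan.*

*(ii) For some composition rule there is a constant $c$ such that $D_d(\bar\rho,\sigma)\ge K-c$ for all $\rho_0,\rho_1$ and all faithful $\sigma$.*

*(iii) For some composition rule the cost is non-lockable.*

Statement (ii) implies (iii) because $D_d\le D_c$. Appendix E proves that (i) implies (ii).

The main step, from (iii) to (i), is in Appendix D. As $\sigma$ approaches the boundary, the cost diverges, and (6) makes the rate of divergence a concave function of $\rho$. This concavity produces a spectral theorem. The states prepared by optimal dilution protocols then force spectral measurements to have the least possible variance. Finally, this variance property makes the spectral square of an observable a quadratic map.

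### E. Local tomography

**Theorem 3.** *In a locally tomographic theory, the cost is non-lockable for every system if and only if every system is the Hermitian part of a direct sum of complex matrix algebras. In that case*

$$D_d(\rho,\sigma)=D_c(\rho,\sigma)=D(\rho\Vert\sigma)$$

*for every box, and $D_d(\bar\rho,\sigma)\ge K-1$.*

In these theories, a sublinear bound on the value of one bit thus improves itself to the sharp bound of one bit, and to exact reversibility. The proof is in Appendix F.

## IV. Conclusion

We have used the laws of the resource theory of asymmetric distinguishability as physical postulates. For finite-dimensional systems with unrestricted effects, reversibility throughout a theory closed under composition implies Tsirelson's bound. A non-lockable cost implies Jordan structure. When it is imposed throughout a locally tomographic theory, it leaves only complex quantum systems with superselection rules.

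We have not shown that reversibility alone implies Jordan structure, except for centrally symmetric state spaces. This is the main question left open. We also do not know whether reversibility implies the quantum bounds for all Bell inequalities, or what survives in infinite dimensions or with restricted effects.

## Appendix A: Background

### 1. Three elementary bounds

**Lemma 1.** *The following hold for every composition rule.*

*(a) If $\{m_j\}$ is a measurement with $k$ nonzero effects, then*

$$D_c(\rho,\sigma)\ge D_d(\rho,\sigma)\ge\sum_jm_j(\rho)\log\frac1{m_j(\sigma)}-\log k.$$

*(b) If $\rho=\sum_ir_i\tau_i$ is a mixture of states and $\sigma\ge\sum_is_i\tau_i$ with all $s_i>0$, then $D_c(\rho,\sigma)\le\sum_ir_i\log(1/s_i)$.*

*(c) Let $a=\sum_j\mu_jm_j$, where $\{m_j\}$ is a measurement and all $\mu_j>0$. If $\tilde\rho_n\approx_\varepsilon\rho^{\otimes n}$ for a fixed $\varepsilon<1$, then*

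$$\liminf_{n\to\infty}\tfrac1n\log a^{\otimes n}(\tilde\rho_n)\ge\sum_jm_j(\rho)\log\mu_j.$$

**Proof.** (a) Measure each copy and apply the classical Stein lemma. The entropy of the outcome is at most $\log k$.

(b) Let $R>\sum_ir_i\log(1/s_i)$. Expand $\rho^{\otimes n}$ into products of the $\tau_i$, and keep the terms with $s_{i_1}\cdots s_{i_n}\ge2^{-nR}$. Their total weight tends to one, and their sum is at most $2^{nR}\sigma^{\otimes n}$. Normalizing this sum gives the required state.

(c) Measure each copy of $\tilde\rho_n$. Then $a^{\otimes n}(\tilde\rho_n)$ is the expectation of the positive random variable $\mu_{j_1}\cdots\mu_{j_n}$. If $R<\sum_jm_j(\rho)\log\mu_j$, the law of large numbers shows that this variable exceeds $2^{nR}$ with probability at least $1-\varepsilon-o(1)$. ∎

### 2. Results used from the literature

**Cross-positivity [21].** Let $L$ be a linear map of $V^*$ such that $(Le)(\rho)\ge0$ whenever $e\ge0$, $\rho\ge0$, and $e(\rho)=0$. Then $\exp(sL)$ maps $C^*$ into itself for all $s\ge0$.

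**Jordan–von Neumann–Wigner theorem [20].** Suppose that a finite-dimensional real commutative algebra is power associative, and that a sum of squares vanishes only if every element squared is zero. Then it is a Euclidean Jordan algebra.

**Shirshov–Cohn theorem [22].** A Euclidean Jordan algebra generated by two elements and the unit is isomorphic to a unital Jordan algebra of complex Hermitian matrices.

Appendices E and F also use the standard spectral and Peirce theory of Euclidean Jordan algebras [23].

## Appendix B: Nearly perfect squares cause irreversibility

The construction combines secret sharing, as in reductions between forms of oblivious transfer [24], with a telescoping sum of the kind used in chained Bell inequalities [25].

**Proposition 1.** *For every $\eta>0$ there is $\delta\in(0,1)$ such that every theory containing a $\delta$-square contains a box satisfying (4).*

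**Proof.** Fix an integer $N\ge9$ and a number $t\in(0,1/(3N))$, both to be chosen at the end. Put $\delta=t/(8N)$, and let (5) be a $\delta$-square.

*Removing the parity.* Write $z=z_+-z_-$ optimally as in (1), and define

$$\omega(\alpha,\beta)=\frac{\sigma+z_++z_-+\alpha x+\beta y}{1+\|z\|}.$$

These are states, because $z_++z_-\ge\alpha\beta z$, and they contain no term in $\alpha\beta$.

Choose $X,Y\in[-u,u]$ with $X(x)=\|x\|$ and $Y(y)=\|y\|$. The measurement $\{(u\pm X)/2\}$ returns $\alpha$ with average error at most $\delta$. Its error is therefore at most $4\delta$ on each of the four states. The same holds for $Y$ and $\beta$.

*Encoding a chain.* Let $s=(s_0,\dots,s_N)$ be a string of signs. Independently for each $i$, choose signs $r_{ij}$, indexed by the $j$ with $|i-j|\ge2$, uniformly subject to $\prod_jr_{ij}=s_i$. We call these the shares of $s_i$. Define

$$\Gamma(s)=\mathbb E\bigotimes_{j\ge i+2}\omega(r_{ij},r_{ji}).$$

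A monomial in the shares has nonzero mean only if, for each $i$, it contains all or none of the shares of $s_i$. No monomial in this product contains both $r_{ij}$ and $r_{ji}$. Hence $\Gamma(s)$ is a linear combination, with vector coefficients, of the functions

$$1,\qquad s_i,\qquad s_{i-1}s_i. \tag{B1}$$

To read $s_i$, read all of its shares and multiply the outcomes. This errs with probability at most $4N\delta=t/2$. Let $S_i\in[-u,u]$ be the functional giving the expected result.

Neighbouring bits use disjoint sets of subsystems, so they can be read jointly. Let $E_i^{+-}$ and $E_i^{-+}$ be the effects for the two unequal results on bits $i-1$ and $i$. Put

$$f=\sum_{i=1}^N(E_i^{+-}-E_i^{-+})=\tfrac12(S_0-S_N),\qquad g=\sum_{i=1}^N(E_i^{+-}+E_i^{-+}).$$

Then $-u\le f\le u$ and $-g\le f\le g\le Nu$.

*The box.* Define four states as follows:

- $\rho$ is the average of $\Gamma$ over the $N$ strings that start with $+1$ and change sign exactly once;
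- $\rho'$ is the average over the negatives of these strings;
- $\sigma_0$ is the average over the two constant strings;
- $\tau$ is the average over the two alternating strings.

These satisfy

$$\tfrac12(\rho+\rho')=\left(1-\tfrac1N\right)\sigma_0+\tfrac1N\tau. \tag{B2}$$

Indeed, on both sides $s_i$ has mean $0$ and $s_{i-1}s_i$ has mean $1-2/N$, so (B1) applies.

Let $\xi$ be a faithful state and put $\sigma_t=(1-2t)\sigma_0+t\tau+t\xi$. Our box is $(\rho,\sigma_t)$. The bounds on reading errors give $g(\sigma_0)\le Nt$, and also

$$g(\sigma_t)\le3Nt<1,\qquad\tfrac12(u-f)(\rho)\le t/2<1/10. \tag{B3}$$

*Distillation.* By (B2), $\rho^{\otimes n}\le2^n(\sigma_0+\tau/N)^{\otimes n}$. Put $\gamma=3/\log N$ and expand the right side.

The terms with more than $\gamma n$ factors of $\tau$ have total weight at most $4^nN^{-\gamma n}=2^{-n}$. Since $\sigma_t\ge\sigma_0/2+t\tau$, the other terms sum to at most $4^nt^{-\gamma n}\sigma_t^{\otimes n}$. Every effect $e$ therefore satisfies

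$$e(\rho^{\otimes n})\le2^{-n}+4^nt^{-\gamma n}e(\sigma_t^{\otimes n}).$$

It follows that

$$D_d(\rho,\sigma_t)\le2+\frac3{\log N}\log\frac1t. \tag{B4}$$

*Dilution.* Suppose that $\tilde\rho_n\approx_\varepsilon\rho^{\otimes n}$ for a fixed $\varepsilon<1$, and that $\tilde\rho_n\le M_n\sigma_t^{\otimes n}$. Consider

$$a=u+\frac f2=\frac32\cdot\frac{u+f}2+\frac12\cdot\frac{u-f}2.$$

Since $0.9\log\frac32-0.1>0.4$, Lemma 1(c) and (B3) give $a^{\otimes n}(\tilde\rho_n)\ge2^{0.4n}$ for large $n$.

For an upper bound, expand $a^{\otimes n}=\sum_I2^{-|I|}f^I$. Here $f^I$ has $f$ in the positions $I\subseteq\{1,\dots,n\}$ and $u$ elsewhere. The two order bounds on $f$ give

$$|f^I(\tilde\rho_n)|\le\min\{1,\ M_n(3Nt)^{|I|}\}.$$

The binary entropy of $1/20$ is less than $0.3$, so at most $2^{0.3n}$ sets have $|I|\le n/20$. Hence

$$2^{0.4n}\le2^{0.3n}+2^nM_n(3Nt)^{n/20},$$

and therefore

$$D_c(\rho,\sigma_t)\ge\frac1{20}\log\frac1{3Nt}-1. \tag{B5}$$

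Choose $N$ with $60/\log N<\eta$. For sufficiently small $t$, the bounds (B4) and (B5) imply (4). ∎

## Appendix C: From a violation of Tsirelson's bound to nearly perfect squares

### 1. Reading parities

**Lemma 2.** *Let $\delta\in(0,1)$, and suppose that a theory contains no $\delta$-square. Put $\Lambda=(1+\ln(1/\delta))/\delta$. Then any four states (5) of the theory satisfy*

$$1-\|z\|\le\Lambda\max\{1-\|x\|,\,1-\|y\|\}.$$

**Proof.** Call the maximum $\theta$ and put $\gamma=1-\|z\|$. We may assume $\gamma>0$. Let $m=\lceil\gamma^{-1}\ln(1/\delta)\rceil$, and consider

$$\sigma^{\otimes m}+\alpha x^{\otimes m}+\beta y^{\otimes m}+\alpha\beta z^{\otimes m}.$$

This is a state, being the average of $\bigotimes_l\rho_{\alpha_l\beta_l}$ over signs with $\prod_l\alpha_l=\alpha$ and $\prod_l\beta_l=\beta$.

By (2), $\|z^{\otimes m}\|\le\delta$, while $\|x^{\otimes m}\|$ and $\|y^{\otimes m}\|$ are at least $1-m\theta$. These four states are not a $\delta$-square, so $m\theta>\delta$. Since $m\le(1+\ln(1/\delta))/\gamma$, the claim follows. ∎

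### 2. Concatenation

A *linear code* is a family of states $\omega(s)=\sigma+\sum_js_jx_j$ indexed by strings of signs. Its *coefficients* are the vectors $x_j$. These are the parity-oblivious encodings of [26]. The next lemma adapts the nesting used in [15, 24].

**Lemma 3.** *If a theory has linear codes with coefficients $(x_i)$ and $(y_j)$, then it has one with coefficients indexed by the pairs $(i,j)$ and having norms $\|x_i\|\|y_j\|$.*

**Proof.** Write the codes as $\omega(r)=\sigma+\sum_ir_ix_i$ and $\omega'(s)=\sigma'+\sum_js_jy_j$. For an array of signs with rows $s_{i\cdot}$, take the state

$$\mathbb E_r\Big[\omega(r)\otimes\bigotimes_i\omega'(r_is_{i\cdot})\Big],$$

where $r$ is uniform. Averaging removes every term except the constant one and the terms

$$s_{ij}\;x_i\otimes\sigma'\otimes\cdots\otimes y_j\otimes\cdots\otimes\sigma',$$

with $y_j$ in the $i$th copy. Now apply (2). ∎

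### 3. Amplification

**Proposition 2.** *Under the hypothesis of Theorem 1, the theory contains a $\delta$-square for every $\delta\in(0,1)$.*

**Proof.** Condition (3) is impossible when $\dim V=1$. The system therefore has a nonconstant functional, and rescaling and shifting it gives $Z\in[-u,u]$ and states $\tau_\pm$ with $Z(\tau_\pm)=\pm1$. We use these states to store classical bits.

Replace $\sigma$, $x$, and $y$ by

$$\tfrac12(\tau_++\tau_-)\otimes\sigma,\qquad\tfrac12(\tau_+-\tau_-)\otimes x,\qquad\tfrac12(\tau_+-\tau_-)\otimes y.$$

The four combinations remain positive and are now normalized, and the norms are unchanged. We thus have a linear code on two bits with $W:=\|x\|^2+\|y\|^2>1$.

Iterating Lemma 3 gives a linear code on $2^k$ bits. Its coefficients have at most $k+1$ distinct norms, and the squares of all the norms sum to $W^k$. Keep the class of equal norms that contributes most, and fix the other bits. This leaves a linear code $\omega$ on $N\le2^k$ bits whose coefficients $x_j$ all have the same norm $b\in(0,1]$, with

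$$Nb^2\ge W^k/(k+1).$$

Next, mask the input with recorded random signs:

$$\omega^\sharp(s)=\mathbb E_r\big[\tau_{r_1}\otimes\cdots\otimes\tau_{r_N}\otimes\omega(r_1s_1,\dots,r_Ns_N)\big].$$

This is still affine in $s$. Choose $a_j\in[-u,u]$ with $a_j(x_j)=b$. Measuring $Z$ on the $j$th factor and $a_j$ on the last, and multiplying the outcomes, gives a sign with mean exactly $bs_j$.

Let $m=\lceil k^2/b^2\rceil$, so that $m<N$ for large $k$. For $I\subseteq\{1,\dots,N\}$ and uniform $s$, put

$$\Gamma_I=\mathbb E_s\Big[\prod_{j\in I}s_j\ \omega^\sharp(s)^{\otimes m}\Big],\qquad\theta(I)=1-\|\Gamma_I\|.$$

The function $\theta$ has three properties.

First, a majority vote over the $m$ copies and Hoeffding's inequality give $\theta(\{j\})\le2\exp(-k^2/2)$.

Second, $\omega^\sharp(s)^{\otimes m}$ is a polynomial of degree at most $m<N$ in $s$. Hence $\theta(\{1,\dots,N\})=1$.

Third, let $I,J$ be disjoint and nonempty. Conditioning on the parities of $s$ over $I$ and over $J$ gives four states (5) with $(x,y,z)=(\Gamma_I,\Gamma_J,\Gamma_{I\cup J})$. If the theory had no $\delta$-square, Lemma 2 would give

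$$\theta(I\cup J)\le\Lambda\max\{\theta(I),\theta(J)\}.$$

Halving the full set at most $k$ times would then yield $1\le2\Lambda^k\exp(-k^2/2)$. This is false for large $k$. ∎

## Appendix D: A non-lockable cost forces Jordan structure

Throughout this appendix, fix a system and a composition rule satisfying (6). For $b\in V^*$, we write $\max b$ for its maximum on $\Omega$, and $\{b=\lambda\}$ for the set of states on which it equals $\lambda$.

### 1. The rate of divergence

**Lemma 4.** *Let $\sigma_t$, $0<t<1$, be states with $\sigma_t\ge t^w\omega$ for some $w\ge0$ and some faithful $\omega$. Then*

$$\kappa(\rho):=\liminf_{t\to0}\frac{D_c(\rho,\sigma_t)}{\log(1/t)}$$

*is a concave function from $\Omega$ to $[0,w]$.*

**Proof.** There is a $\lambda$ such that every state is at most $\lambda\omega\le\lambda t^{-w}\sigma_t$. This gives the stated range.

Divide (6) by $\log(1/t)$, take the lower limit, and let $\eta\to0$. The result is $\kappa(\bar\rho)\ge\frac12\kappa(\rho_0)+\frac12\kappa(\rho_1)$. A bounded midpoint-concave function is concave. ∎

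### 2. A spectral theorem

The conclusion of the next lemma is a form of Ludwig's sensitivity-increase axiom [27]. The passage from it to spectral decompositions is in the spirit of [27, 28].

**Lemma 5.** *For every $F\subseteq\Omega$, the effects vanishing on $F$ have a largest element $q_F$.*

**Proof.** If $F$ is empty, take $u$. Otherwise, let $\sigma$ lie in the relative interior of the convex hull of $F$. An effect vanishes on $F$ if and only if it vanishes at $\sigma$.

Apply Lemma 4 to $\sigma_t=(1-t)\sigma+t\omega$, with $\omega$ faithful. Define the convex function

$$v(\rho)=\max\{e(\rho):0\le e\le u,\ e(\sigma)=0\}.$$

Each such $e$ has $e(\sigma_t)\le t$, so Lemma 1(a) gives $v\le\kappa$. Lemma 1(b) gives $\kappa(\sigma_r)\le r$ for $0<r<1$.

Separating the strict epigraph of $v$ from the hypograph of $\kappa$ gives $q\in V^*$ with

$$0\le v\le q\le\kappa\le1$$

on the faithful states. By continuity, $q$ is an effect that dominates every effect vanishing at $\sigma$. Also $q(\sigma_r)\le r$, so $q(\sigma)=0$. ∎

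Call the effects $q_F$ *projections*. A projection $p$ is the largest effect vanishing on $\{p=0\}$. We need two consequences.

**(P1)** Let $b\ge0$ vanish on $\{p=0\}$. Then $b\le(\max b)\,p$. If $b\ne0$, every maximizer of $b$ therefore lies in $\{p=1\}$.

**(P2)** The effect $u-p$ is a projection. Indeed, $q_{\{p=1\}}-(u-p)$ is positive and vanishes on both $\{p=0\}$ and $\{p=1\}$, so it is zero by (P1).

Call a measurement $\{p_i\}$ *sharp* if there are states $\tau_i$ with $p_i(\tau_j)=\delta_{ij}$ whose average is faithful.

**Lemma 6.** *Every $a\in V^*$ is a real linear combination of the effects of a sharp measurement.*

**Proof.** Subtract a multiple of $u$ to obtain $a_0\ge0$ with minimum zero. We construct $a_1,a_2,\dots$ recursively.

Given a nonzero $a_{i-1}\ge0$, let

$$P_i=q_{\{a_{i-1}=0\}},\qquad b=(\max a_{i-1})P_i-a_{i-1}.$$

Then $b\ge0$, and $b$ vanishes on $\{P_i=0\}$. By (P1), $b\le(\max b)P_i$.

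There is a state $\phi_i$ with $P_i(\phi_i)=1$ and $b(\phi_i)=\max b$. If $b\ne0$, any maximizer of $b$ will do. If $b=0$, take a maximizer of $a_{i-1}$. Hence

$$a_i:=a_{i-1}-(\max a_{i-1}-\max b)P_i=(\max b)P_i-b$$

is positive. It vanishes on $\{a_{i-1}=0\}$ and also at $\phi_i$, which lies outside that set.

The faces $\{a_i=0\}$ thus increase strictly, so $a_k=0$ for some $k$. Put $P_0=u$ and $P_{k+1}=0$. The projections $P_i$ decrease, so the effects $p_i=P_i-P_{i+1}$, $0\le i\le k$, form a measurement whose span contains $a$.

The sets $G_i=\{p_i=1\}$ are nonempty: $G_0$ contains the zeros of $a_0$, and $G_i$ contains $\phi_i$ for $i\ge1$. Choose $\tau_i$ in the relative interior of $G_i$. It remains to show that the average of these states is faithful.

Fix $i$, and let $P'$ be the largest effect vanishing on $\{P_i=0\}\cup G_i$. Then $P_{i+1}\le P'\le P_i$. The difference $P'-P_{i+1}$ vanishes on $\{P'=0\}$ and on $\{P_{i+1}=1\}$.

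If this difference were nonzero, (P1) and (P2) would show that its maximizers have $P'=1$ and $P_{i+1}=0$. Such a state lies in $G_i$, where $P'$ vanishes, which is a contradiction. Hence $P'=P_{i+1}$.

Now let $e$ be an effect vanishing at every $\tau_i$, and therefore on every $G_i$. We have just shown that $e\le P_i$ implies $e\le P_{i+1}$. Starting from $e\le P_0$, we obtain $e=0$. So the average of the $\tau_i$ is faithful. ∎

### 3. Sharp measurements have least variance

The inequalities below are the analogues of the operator Jensen inequality for the logarithm and of Kadison's inequality [29].

**Lemma 7.** *Let $\{p_i\}$ be a sharp measurement and $\{m_j\}$ any measurement. Suppose that*

$$a=\sum_i\lambda_ip_i=\sum_j\mu_jm_j.$$

*If all the coefficients are positive, then*

$$\sum_j(\log\mu_j)\,m_j\le\sum_i(\log\lambda_i)\,p_i. \tag{D1}$$

*For arbitrary real coefficients,*

$$\sum_i\lambda_i^2p_i\le\sum_j\mu_j^2m_j. \tag{D2}$$

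**Proof.** For (D1), rescale so that $\min_i\lambda_i=1$. Put $w_i=\log\lambda_i$ and $h=\sum_iw_ip_i$. Let $\tau_1,\dots,\tau_k$ be the states that witness sharpness, with faithful average $\bar\tau$. Apply Lemma 4 to

$$\sigma_t=\frac1{N_t}\sum_it^{w_i}\tau_i,\qquad N_t=\sum_it^{w_i}\in[1,k].$$

Lemma 1(a) gives $\kappa\ge h$, and Lemma 1(b) gives $\kappa(\bar\tau)\le h(\bar\tau)$. The nonnegative concave function $\kappa-h$ thus vanishes at a relative interior point of $\Omega$. It must vanish everywhere, so $\kappa=h$.

Fix a state $\rho$ and $\delta>0$. There are arbitrarily large values $\ell=\log(1/t)\ge1$ with $D_c(\rho,\sigma_t)<\ell(h(\rho)+\delta)$. For such an $\ell$ and all large $n$, there are states

$$\tilde\rho_n\approx_{1/2}\rho^{\otimes n},\qquad\tilde\rho_n\le2^{n\ell(h(\rho)+\delta)}\sigma_t^{\otimes n}.$$

Measure $\{p_i\}$ on each copy of $\tilde\rho_n$, and let $W=w_{i_1}+\cdots+w_{i_n}$. Since $\sum_i2^{\ell w_i}p_i(\sigma_t)\le k$, Jensen's inequality gives

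$$a^{\otimes n}(\tilde\rho_n)=\mathbb E\,2^W\le\big(\mathbb E\,2^{\ell W}\big)^{1/\ell}\le2^{n(h(\rho)+\delta)}k^{n/\ell}.$$

Lemma 1(c) bounds the same quantity from below, using the other measurement. Therefore

$$\sum_jm_j(\rho)\log\mu_j\le h(\rho)+\delta+\frac{\log k}{\ell}.$$

Letting $\ell\to\infty$ and $\delta\to0$ proves (D1).

For (D2), apply (D1) to $u+sa$ with $s$ small, and expand in $s$. The terms of first order agree, and the terms of second order give (D2). ∎

We can now define $a^2=\sum_i\lambda_i^2p_i$ using any sharp decomposition of $a$. By (D2), the result does not depend on the choice. Applying (D2) to a random choice between two sharp measurements gives

$$(\theta a+(1-\theta)b)^2\le\theta a^2+(1-\theta)b^2,\qquad0\le\theta\le1. \tag{D3}$$

The definition also gives $(sa)^2=s^2a^2$ and $(a+su)^2=a^2+2sa+s^2u$. Finally, $\lambda_i=a(\tau_i)$, so

$$0\le e^2\le(\max e)\,e\qquad\text{for all }e\ge0. \tag{D4}$$

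### 4. The Jordan product

The last step uses order derivations, introduced by Connes [30], and the characteristic function of a cone, as in the Koecher–Vinberg theorem [23].

**Proposition 3.** *The system is Jordan.*

**Proof.** By (D3), the function $a\mapsto a^2(\rho)$ is convex for each state $\rho$. Hence the map $a\mapsto a^2$ is continuous, and it is differentiable almost everywhere. At a point $a$ of differentiability, write its derivative as $2L_a$. Then

$$L_au=a,\qquad L_aa=a^2.$$

For each state $\rho$, the function $b\mapsto\sqrt{b^2(\rho)}$ is absolutely homogeneous and has convex sublevel sets. It is therefore a seminorm.

If $e\ge0$ and $e(\rho)=0$, then $e$ has seminorm zero by (D4). Thus $(a+se)^2(\rho)$ does not depend on $s$, and $(L_ae)(\rho)=0$. By cross-positivity, applied to $L_a$ and $-L_a$, the map $\exp(sL_a)$ is an automorphism of $C^*$ for every real $s$.

On the interior of $C^*$, define the smooth function

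$$\psi(b)=-\ln\int_C\exp(-b(x))\,dx.$$

A change of variables gives $\psi(\exp(sL_a)b)=\psi(b)+s\operatorname{Tr}L_a$. Differentiating at $s=0$ shows that, for all small $b$,

$$\psi'(u+b)[a+L_ab]=\operatorname{Tr}L_a. \tag{D5}$$

Put $B=-\psi''(u)$ and $T=\frac12\psi'''(u)$. The form $T$ is symmetric and trilinear. The form $B$ is the covariance of a probability density on $C$, so it is an inner product. The terms of (D5) that are quadratic in $b$ give

$$B(b,L_ab)=T(a,b,b). \tag{D6}$$

Setting $b=a$ yields $B(a,a^2)=T(a,a,a)$ for almost every $a$, and hence for all $a$ by continuity. Differentiate this identity, at a point of differentiability, in the direction $b$:

$$B(b,a^2)+2B(a,L_ab)=3T(a,a,b).$$

Polarizing (D6) gives a second relation:

$$B(b,a^2)+B(a,L_ab)=2T(a,a,b).$$

Together they imply $B(b,a^2)=T(a,a,b)$. By continuity, this also holds for all $a$ and $b$.

Define a commutative bilinear product by $B(b,a\circ a')=T(a,a',b)$. We have shown that $a\circ a=a^2$.

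For a sharp measurement, $(\sum_i\lambda_ip_i)^2=\sum_i\lambda_i^2p_i$ holds for all real coefficients. Hence $p_i\circ p_j=\delta_{ij}p_i$. By Lemma 6, the product is power associative and has unit $u$.

Squares are positive, and $a^2=0$ only if $a=0$. The Jordan–von Neumann–Wigner theorem therefore applies. Every positive functional has nonnegative coefficients in a sharp decomposition, so the cone of squares is exactly $C^*$. ∎

## Appendix E: Jordan systems have bounded loss

We prove that (i) implies (ii) in Theorem 2. Let the algebra have rank $r$, and identify states with positive elements of trace one.

Use the *maximal* composition rule, in which the positive elements of $V^{\otimes n}$ are those that are nonnegative on all product effects. For faithful $\sigma$, define the affine function

$$h_\sigma(\rho)=-\operatorname{tr}(\rho\circ\log\sigma).$$

Measuring in a Jordan frame that diagonalizes $\sigma$, and using Lemma 1(a), gives

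$$D_d(\rho,\sigma)\ge h_\sigma(\rho)-\log r. \tag{E1}$$

To bound the cost, let $J$ be the unital subalgebra generated by $\rho$ and $\sigma$. The Shirshov–Cohn theorem provides a unital embedding $\iota$ of $J$ into complex Hermitian matrices.

On each simple summand of $J$, the trace $\operatorname{tr}$ is a positive multiple of $\operatorname{Tr}\circ\,\iota$. So there is a positive definite $z\in\iota(J)$, commuting with $\iota(J)$, such that $\operatorname{tr}x=\operatorname{Tr}[z\iota(x)]$ for $x\in J$. Put $\hat\rho=z\iota(\rho)$ and $\hat\sigma=z\iota(\sigma)$.

Let $\Pi$ be the Hilbert–Schmidt projection onto $\iota(J)$. It preserves the trace. It is also positive, because the spectral projections of $\Pi(Y)$ belong to $\iota(J)$. Hence

$$\mathcal R(Y)=\iota^{-1}(z^{-1}\Pi(Y))$$

maps density matrices to states, and it sends $(\hat\rho,\hat\sigma)$ to $(\rho,\sigma)$.

The adjoint of $\mathcal R^{\otimes n}$ maps product effects to positive matrices. Thus $\mathcal R^{\otimes n}$ maps density matrices to states of the maximal composite, and it does not increase the norm (1). Composing it with the quantum dilution protocol of [1] gives

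$$D_c(\rho,\sigma)\le D(\hat\rho\Vert\hat\sigma)=\operatorname{tr}(\rho\circ\log\rho)+h_\sigma(\rho)\le h_\sigma(\rho). \tag{E2}$$

Since $h_\sigma$ is affine, (E1) and (E2) prove (ii) with $c=\log r$. ∎

## Appendix F: Locally tomographic theories

We prove Theorem 3. Under either condition of that theorem, every system is Jordan; for the first condition this follows from Theorem 2. The use of local tomography to select the complex numbers is well known [31, 32]. We include the argument because our composites are assumed to have very little structure.

### 1. Products of frames

Suppose that $0\le b\le e\otimes e'$ for effects $e,e'$. Evaluating $b$ on a state of one factor leaves an element of $[0,e]$ or of $[0,e']$. Local tomography therefore gives

$$\operatorname{span}[0,e\otimes e']=\operatorname{span}[0,e]\otimes\operatorname{span}[0,e']. \tag{F1}$$

The primitive idempotents of a Jordan system are exactly the effects that generate extreme rays and have maximum one. By (F1), products of primitive idempotents are primitive idempotents.

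Idempotents that sum to the unit are orthogonal. Hence products of Jordan frames are Jordan frames.

### 2. Counting dimensions

For an idempotent $e$, the space $\operatorname{span}[0,e]$ is its Peirce subalgebra. Let $e$ be the unit of a simple summand of rank $r\ge2$. The dimension of that summand is

$$N=r+\tfrac d2\,r(r-1),$$

where $d\ge1$ is its Peirce constant.

By (F1), the Peirce subalgebra of $e\otimes e$ has rank $r^2$ and dimension $N^2$. It is spanned by the products of primitive idempotents below $e$. These products form a connected set, so they lie in a single simple summand. The subalgebra is therefore simple.

For a primitive $p\le e$, it contains the Peirce subalgebra of $e\otimes p$, which has rank $r$ and dimension $N$. Its own Peirce constant is thus also $d$. Consequently,

$$\left(r+\tfrac d2\,r(r-1)\right)^2=r^2+\tfrac d2\,r^2(r^2-1).$$

The only positive solution is $d=2$. By the classification [20], the summand consists of the complex Hermitian $r\times r$ matrices. Summands of rank one have this form as well.

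### 3. The rates

For a primitive idempotent $p$, let $\phi_p$ be the unique state with $p(\phi_p)=1$. By uniqueness, $\phi_p\otimes\phi_{p'}=\phi_{p\otimes p'}$.

If $\rho=\sum_ir_i\phi_{p_i}$ and $\sigma=\sum_js_j\phi_{q_j}$ are spectral decompositions, then

$$\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]=\sum_{i,j}r_i^\alpha s_j^{1-\alpha}q_j(\phi_{p_i}).$$

This expression is multiplicative under the theory's products, because frames multiply. The Petz–Rényi divergences $D_\alpha$ are therefore additive.

For $0<\alpha<1<\beta$, the quantum one-shot bounds in [1, Appendix J and Proposition 6] give

$$D_d^\varepsilon\ge D_\alpha-\frac\alpha{1-\alpha}\log\frac1\varepsilon,\qquad D_c^\varepsilon\le D_\beta+\frac1{\beta-1}\log\frac1{\varepsilon^2}+\log\frac1{1-\varepsilon^2}.$$

In the second bound we used that the sandwiched divergence is at most the Petz divergence. Both bounds remain valid for direct sums of matrix algebras, since tests and smoothed states can be pinched to the blocks.

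Apply these bounds to $n$ copies, let $n\to\infty$, and then let $\alpha,\beta\to1$. This yields $D_d=D_c=D(\rho\Vert\sigma)$.

Finally, with $S$ the von Neumann entropy,

$$K-D(\bar\rho\Vert\sigma)=S(\bar\rho)-\tfrac12S(\rho_0)-\tfrac12S(\rho_1)\le1.$$

In particular, the cost is non-lockable, which completes both directions of Theorem 3. ∎
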